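# The Asymptotic Approximation Threshold of Bin Packing with Submodular Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *bin packing with submodular rejection*, each item of a list is either packed into a unit bin or rejected, and one pays the number of bins plus a nonnegative submodular function of the rejected set. Additive penalties admit asymptotic approximation schemes. We show that submodular penalties do not, and we determine the best asymptotic ratio exactly. It is a constant $\rho=1.2269\ldots$ defined through the Sylvester numbers. Given a value oracle for the penalty, our deterministic polynomial time algorithm finds a solution of cost at most $\rho\cdot OPT+O(\log^2(OPT+2))$. Every smaller asymptotic ratio requires exponentially many queries, even for monotone penalties. If the penalty is given by a circuit, no smaller ratio is attainable in polynomial time unless NP = RP. Finally, we show that the threshold is the same for variable-sized bins, and we determine the value oracle thresholds of two scheduling problems with submodular rejection.

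## 1 Introduction

Bin packing asks for a partition of a list of items into as few unit bins as possible. It can be approximated almost perfectly in the asymptotic sense. Fernandez de la Vega and Lueker [8] gave an asymptotic polynomial time approximation scheme (APTAS), Karmarkar and Karp [15] achieved additive error $O(\log^2 OPT)$, and Hoberg and Rothvoss [12] achieved $O(\log OPT)$. In packing and scheduling *with rejection* [1, 4, 13], some items may be handed to a third party for a price. The usual model adds up individual prices. However, a carrier may give volume discounts, and several outsourced items may share a setup cost. The price is then a submodular function of the rejected set.

Formally, the input is a list $L$ of $n$ items with rational sizes $s_i\in(0,1]$, together with a submodular function $\pi:2^L\to\mathbb{Q}_{\ge0}$ with $\pi(\emptyset)=0$. A solution rejects a set $R\subseteq L$ and packs $L\setminus R$ into unit bins. Its cost is the number of bins plus $\pi(R)$, and $OPT$ is the least cost of a solution.

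The additive case was introduced by Dósa and He [4]. Epstein [6] gave an APTAS. Bein, Correa and Han [2] gave a faster one, based on multiple knapsack techniques, and extended it to variable-sized bins. Epstein and Levin [7] obtained a fully polynomial scheme, and Rothvoß [21] obtained additive error $O(\log^2 OPT)$. The scheme of [2] rests on an exchange argument: among items of equal price, the largest should be rejected. This argument is not available when the price of an item depends on what else is rejected.

Submodular penalties have been studied in network design [22], facility location [18] and scheduling [20]. Extending work of Geunes et al. [9], Li, Du, Xiu and Xu [18] turn an LP-based $\alpha$-approximation for a covering problem into a $(1-e^{-1/\alpha})^{-1}$-approximation for its version with submodular penalties. For bin packing their argument gives asymptotic ratio $e/(e-1)\approx1.582$. We know of no better earlier bound, and of no earlier result that excludes an APTAS.

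Unless stated otherwise, $\pi$ is accessed through a *value oracle*, which returns $\pi(R)$ for a given $R$. Polynomial time is measured in the encoding length of the sizes and of the values of $\pi$. An algorithm has *asymptotic ratio* $r$ if its cost is at most $r\cdot OPT+o(OPT)$.

**Our contribution.** We determine the best asymptotic ratio for bin packing with submodular rejection. It is the constant $\rho=1.2269\ldots$ defined in Section 2.1.

- Ratio $\rho$ is attained in deterministic polynomial time (Theorem 1).
- Every smaller ratio needs $2^{\Omega(n)}$ queries, even with randomization and unlimited computation (Theorem 2).
- For penalties given by circuits, a smaller ratio in polynomial time implies NP = RP (Theorem 3).
- With variable-sized bins, ratio $\rho+\epsilon$ is attained for every $\epsilon>0$ (Theorem 4).
- For makespan plus a monotone submodular penalty, the value oracle threshold is $2$ on identical machines, and $e/(e-1)$ on unrelated machines with preemption (Theorem 5).

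The proof of the main result has three parts. i) We solve a linear program and accept the items whose packed fraction reaches a threshold. This rounding is standard [9, 13, 18, 22]. ii) We reduce its analysis to an extremal problem about a single bin, and we solve that problem exactly. This is the main new step. The extremal sizes lie just above $1/2,1/3,1/7,1/43,\dots$, as in classical results on online bin packing [17, 19]. iii) We turn the extremal bin into a lower bound for all algorithms. Here we use the hidden set functions of Svitkina and Fleischer [24], in the spirit of the symmetry gap method [5, 26], and the list decoding idea of Dobzinski and Vondrák [3].

## 2 An algorithm for bin packing with submodular rejection

We may assume that $\pi$ is monotone. Otherwise we replace it by $\pi'(R)=\min_{T\supseteq R}\pi(T)$, which is monotone and submodular and can be evaluated by submodular minimization [10]. This does not change the problem, because rejecting more items never requires more bins.

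**Definition 1.** A *pattern* is a multiset of items of total size at most $1$. For a demand vector $d\ge0$, let $LP(d)$ be the least total weight of a nonnegative combination of patterns that contains each item $i$ at least $d_i$ times. For a set $A$, let $LP(A)$ be this value for the indicator vector of $A$, and let $s(A)$ be the total size of $A$.

The function $LP$ is monotone, subadditive and positively homogeneous. We use the following result.

**Lemma 1.** [15] *A list $A$ can be packed in deterministic polynomial time into at most $LP(A)+O(\log^2(LP(A)+2))$ bins.*

In the following relaxation, $C$ ranges over the subsets of $L$ with $s(C)\le1$, and $R$ ranges over all subsets of $L$:

$$\min\Big\{\sum_C\xi_C+\sum_R\pi(R)\zeta_R\ :\ \sum_{C\ni i}\xi_C+\sum_{R\ni i}\zeta_R\ge1\ \ (i\in L),\quad \xi,\zeta\ge0\Big\}.\tag{1}$$

Its value is at most $OPT\le n$. The dual has variables $u\ge0$ and constraints $u(C)\le1$ and $u(R)\le\pi(R)$. The first family can be separated approximately by the knapsack FPTAS, and the second exactly by submodular minimization. So the ellipsoid method with approximate separation [10, 14, 15] finds, in polynomial time, a feasible solution of (1) within a factor $1+1/n$ of the optimum.

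**Our algorithm.**

1. Compute a solution $(\xi,\zeta)$ of (1) of value at most $OPT+1$. Put $y_i=\min\{1,\sum_{C\ni i}\xi_C\}$.
2. For each of the at most $n+1$ distinct sets $A_\theta=\{i:y_i\ge\theta\}$ with $0<\theta\le1$, pack $A_\theta$ by Lemma 1 and reject all other items.
3. Output the cheapest of these solutions.

The usual analysis applies the bound $LP(A_\theta)\le\theta^{-1}\sum_C\xi_C$ to each $\theta$ separately and yields $e/(e-1)$. For bin packing this bound cannot be tight for all thresholds at once. We therefore bound the integral of $LP(A_\theta)$ directly.

### 2.1 The constant $\rho$

Let $t_1=1$ and $t_{k+1}=t_k(t_k+1)$. This gives the sequence $1,2,6,42,1806,\dots$, and the numbers $t_k+1$ are the Sylvester numbers. For $0\le x\le1$ and $0<p\le1$ put

$$\gamma(x)=(1-\sqrt x)^2,\qquad g(x,p)=(p-x)\Big(\frac1p-1\Big)=\gamma(x)-\frac{(p-\sqrt x)^2}{p}.\tag{2}$$

Thus $\gamma$ is decreasing, and $g(x,p)\le\gamma(x)$ with equality at $p=\sqrt x$.

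**Definition 2.** For $k\ge2$ and $0<x\le1$, let

$$G_k(x)=\sup\Big\{\sum_{j=k}^{K}\frac{g(p_{j-1},p_j)}{t_j}\ :\ K\ge k,\ \ x=p_{k-1}\le p_k\le\dots\le p_K\le1\Big\}.$$

Let $\beta$ be the solution of $G_2(\beta)=\beta$, and let $\rho=1/(1-\beta)$.

The definition gives, for $x\le p\le1$,

$$G_k(x)\ge\frac{g(x,p)}{t_k}+G_{k+1}(p)\qquad\text{and}\qquad G_k(x)\ge\frac{\gamma(x)}{t_k}+\frac{\gamma(\sqrt x)}{t_{k+1}}.\tag{3}$$

**Lemma 2.** *The number $\beta$ exists and is unique, and $0.18494<\beta<0.185$. Hence $1.2269<\rho<1.2270$.*

*Proof.* Lowering $x$ keeps a sequence $p_2,p_3,\dots$ feasible and does not lower its value. So $G_2$ is nonincreasing. If $x$ is raised to $x'$, replacing each $p_j$ by $\max\{p_j,x'\}$ moves it by at most $x'-x$. Since $g$ is Lipschitz on $[0.1,1]^2$ and $\sum_j1/t_j<\infty$, the function $G_2$ is continuous on $[0.1,1]$. It remains to locate the sign change of $G_2(x)-x$.

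The choice $(p_2,p_3,p_4)=(0.39,\,0.615,\,0.78)$ gives $G_2(0.18494)>0.18495$.

Now let $x=0.185$. Since $\sum_{j\ge4}1/t_j\le1/41$, we have $G_4(q)\le\gamma(q)/41$. So $G_2(x)$ is at most the supremum over $p,q$ of

$$\frac{g(x,p)}2+\frac{g(p,q)}6+\frac{\gamma(q)}{41}=\frac{1+x}2+\frac16+\frac1{41}-\Big[\frac p3+\frac{x}{2p}+\frac{p}{6q}+\frac{35q}{246}+\frac{2\sqrt q}{41}\Big].$$

Apply the weighted AM–GM inequality to the bracket, with weights $(131,237,106,87,38)/599$. The powers of $p$ and $q$ cancel, and the resulting lower bound exceeds $0.5986$. The terms outside the bracket sum to less than $0.7836$. Thus $G_2(0.185)<0.185$. $\square$

As $\beta>0.1849=0.43^2$, we have

$$\gamma(\beta)<0.3249,\qquad\gamma(\sqrt\beta)<0.1186,\qquad\gamma(3\beta)<0.066.\tag{4}$$

**Lemma 3.** *For $q,r\in(0,1]$ and $a,b>0$,*

$$\frac{\gamma(q)}{a+b}\le\frac{\gamma(r)}a+\frac{(q-r)^2}{4bq}.$$

*Proof.* For $q\ge r$ this holds because $\gamma$ is decreasing. Otherwise let $\delta=\sqrt r-\sqrt q>0$. Then $(q-r)^2=\delta^2(\sqrt r+\sqrt q)^2\ge4q\delta^2$. By Cauchy–Schwarz, $\gamma(q)=(\sqrt{\gamma(r)}+\delta)^2\le(a+b)(\gamma(r)/a+\delta^2/b)$. $\square$

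### 2.2 Rounding a single bin

**Definition 3.** Let $S$ be a set of items, each with a *level* $p_i\in(0,1]$. For $0<\tau\le1$, let $d^\tau$ be the demand vector with $d_i^\tau=p_i$ if $p_i\le\tau$, and $d^\tau_i=0$ otherwise. For $x\ge0$, define $f_x(S,\tau)$ like $LP(d^\tau)$, except that patterns of size at most $s(S)$ may be used at no cost up to total weight $x$. We call these $x$ *free bins* of capacity $s(S)$. Finally, let

$$\Phi_x(S)=\int_0^1f_x(S,\tau)\,\frac{d\tau}{\tau^2}.$$

Our goal is to show that $\Phi_0(S)\le1$ whenever $S$ fits into one bin and all its levels are at least $\beta$. The free bins make an induction possible, since they represent the room left beside larger items. Note that $\Phi_x(S)$ is nonincreasing in $x$, and that $\int_p^1(p-x)\tau^{-2}d\tau=g(x,p)$.

Give item $i$ the weight $w_i=1/\lfloor1/s_i\rfloor$, as in [17]. One copy of $i$ can be covered at cost $w_i$ by a pattern that contains only copies of $i$. The *excess* of $S$ is $\mathrm{ex}(S)=w(S)-s(S)\ge0$. For every positive integer $k$,

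$$\mathrm{ex}(S)\le s(S)/k\qquad\text{if all items of }S\text{ have size at most }1/k.\tag{5}$$

**Lemma 4.** *(a) If $s(S)\le1/2$, then $\mathrm{ex}(S)\le7/36$. If moreover no item is larger than $1/3$, then $\mathrm{ex}(S)\le7/48$.*

*(b) If $t\ge6$ is even, $s(S)\le1/t$, and no item is larger than $1/(t+1)$, then $\mathrm{ex}(S)\le\frac1{t(t+2)}$.*

*Proof.* (a) If some item is larger than $1/3$, the others have total size below $1/6$, and (5) gives $\mathrm{ex}(S)\le1/6+1/36$. If the largest item lies in $(1/4,1/3]$, we get $\mathrm{ex}(S)\le1/12+1/16$ in the same way. Otherwise $\mathrm{ex}(S)\le1/8$.

(b) If no item is larger than $1/(t+2)$, use (5). Otherwise the remaining items have total size below $1/k$, where $k=t(t+2)/2$ is an integer. Since $4(t+1)\le t(t+2)$,

$$\mathrm{ex}(S)\le\frac1{(t+1)(t+2)}+\frac4{t^2(t+2)^2}\le\frac1{t(t+2)}.\qquad\square$$

The next three lemmas allow us to raise low levels, to pack by weights, and to remove a large item.

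**Lemma 5.** *Let $m$ be a positive integer and $0<q\le\min\{1,mx\}$. Suppose that the items of level less than $q$ have total size at most $s(S)/m$. Then $f_x(S,\tau)=0$ for $\tau<q$, and replacing every level $p_i$ by $\max\{p_i,q\}$ does not decrease $\Phi_x(S)$.*

*Proof.* A free bin holds $m$ copies of every item of level less than $q$. So the free bins cover each such item $mx\ge q$ times, which proves the first claim. For $\tau\ge q$, the replacement can only increase $d^\tau$. $\square$

Taking $m=1$, we may always assume that all levels are at least $x$ when we bound $\Phi_x(S)$ from above for $x\le 1$.

**Lemma 6.** *Let $0\le x\le1$.*

*(a) We have $\Phi_x(S)\le\gamma(x)\sum_{i:\,p_i\ge x}w_i$.*

*(b) Let $t$ be a positive integer with $s(S)\le1/t$. Suppose that all levels are at least $q\in(0,1]$, where $q\ge x$. Suppose also that the items of level exactly $q$ have total size at least $\lambda s(S)$, where $0\le\lambda\le1$. Then*

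$$\Phi_x(S)\le\frac1t\Big(\lambda\,g(x,q)+(1-\lambda)\max_{q\le p\le1}g(x,p)\Big)+\mathrm{ex}(S)\,\gamma(q).$$

*In particular, by (2),*

$$\Phi_x(S)\le\frac{\gamma(x)}t-\frac{\lambda(q-\sqrt x)^2}{tq}+\mathrm{ex}(S)\,\gamma(q).\tag{6}$$

*Proof.* (a) Put a copy of $S$ into each free bin, and cover the remaining demand of item $i$ at cost $w_i$ per unit. Integration gives $\Phi_x(S)\le\sum_{p_i\ge x}w_i\,g(x,p_i)$.

(b) There is no demand for $\tau<q$. Fix $\tau\ge q$ and let $T=\{i:p_i\le\tau\}$. The free bins cover $T$ to an extent of $x$. We cover $T$ another $q-x$ times, at cost $\min\{1/t,w(T)\}$ each time. This is possible because $t$ copies of $T$ fit into a unit bin. We cover the rest item by item. Hence

$$f_x(S,\tau)\le(q-x)\min\{1/t,w(T)\}+\sum_{i\in T}w_i(p_i-q).$$

The right side does not decrease if we add a dummy item of level $q$ and weight $1/t-s(S)$. The total weight is then $1/t+\mathrm{ex}(S)$, and the weight at level $q$ is at least $\lambda/t$.

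Order the items by level, and let $b_i\in[0,w_i]$ be the part of $w_i$ that lies within the first $1/t$ units of weight. Then $\sum_{i\in T}b_i=\min\{1/t,w(T)\}$ for every $\tau$, so

$$f_x(S,\tau)\le\sum_{i\in T}\big(b_i(p_i-x)+(w_i-b_i)(p_i-q)\big).$$

Integration gives $\Phi_x(S)\le\sum_ib_i\,g(x,p_i)+\sum_i(w_i-b_i)\,g(q,p_i)$. The $b_i$ sum to $1/t$, and those at level $q$ sum to at least $\lambda/t$. The numbers $w_i-b_i$ sum to $\mathrm{ex}(S)$, and $g(q,p_i)\le\gamma(q)$. The claim follows. $\square$

**Lemma 7.** *Let $t$ be a positive integer with $s(S)\le1/t$. Let $j\in S$ have size greater than $1/(t+1)$ and level $p\ge x$, and put $S'=S\setminus\{j\}$. Then $s(S')\le s(S)/(t+1)$, and*

$$\int_p^1f_x(S,\tau)\frac{d\tau}{\tau^2}\le\frac{g(x,p)}t+\Phi_p(S').$$

*If $p\le(t+1)x$, then the left side equals $\Phi_x(S)$.*

*Proof.* The first claim follows from $s_j>1/(t+1)\ge t\,s(S)/(t+1)$.

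Let $\tau\ge p$. Buy $(p-x)/t$ unit bins, and divide each into $t$ compartments of capacity $s(S)$. Together with the free bins, this gives $p$ compartments. Put one copy of $j$ into each of them. This meets the demand of $j$ and leaves $p$ compartments of capacity $s(S')$. Thus $f_x(S,\tau)\le(p-x)/t+f_p(S',\tau)$, and we integrate.

The last claim is Lemma 5 with $m=t+1$ and $q=p$. $\square$

We now bound $\Phi$, first for small sets, then for half a bin, and then for a whole bin.

**Lemma 8.** *If $k\ge3$, $s(S)\le1/t_k$ and $1/4\le x\le1$, then $\Phi_x(S)\le G_k(x)$.*

*Proof.* We use induction on $|S|$, for all $k$ and $x$ at once. The empty set is trivial. Write $t=t_k$, and assume that all levels are at least $x$.

(i) Suppose that some item is larger than $1/(t+1)$. Its level $p$ satisfies $p\le1\le(t+1)x$. Lemma 7, the induction hypothesis and (3) give

$$\Phi_x(S)\le g(x,p)/t+G_{k+1}(p)\le G_k(x).$$

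(ii) Otherwise, let $q$ be the least level such that the items of level at most $q$ have total size greater than $s(S)/4$. Since $q\le1\le4x$, Lemma 5 lets us raise all lower levels to $q$. Apply (6) with $\lambda=1/4$ and Lemma 4(b). Then apply Lemma 3 with $r=\sqrt x$, $a=t+1$ and $b=1$. We obtain

$$t\,\Phi_x(S)\le\gamma(x)-\frac{(q-\sqrt x)^2}{4q}+\frac{\gamma(q)}{t+2}\le\gamma(x)+\frac{\gamma(\sqrt x)}{t+1}.$$

By (3), the right side is at most $t\,G_k(x)$. $\square$

**Lemma 9.** *If $s(S)\le1/2$, then $\Phi_\beta(S)\le\beta$.*

*Proof.* Assume that $S\ne\emptyset$ and that all levels are at least $\beta$. Let $q$ be the least level such that the items of level at most $q$ have total size greater than $s(S)/3$. There are three cases, and we use (4) in each.

(i) $q\ge3\beta$. By Lemma 5 with $m=3$, we may raise all levels to at least $3\beta$. Then (6) with $\lambda=0$ and Lemma 4(a) give

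$$\Phi_\beta(S)\le\tfrac12\gamma(\beta)+\tfrac7{36}\gamma(3\beta)<0.176<\beta.$$

(ii) $q<3\beta$, and no item is larger than $1/3$. By Lemma 5 we may raise all lower levels to $q$. Apply (6) with $\lambda=1/3$ and Lemma 4(a). Then apply Lemma 3 with $r=\sqrt\beta$, $a=75/14$ and $b=3/2$, for which $a+b=48/7$. This gives

$$\Phi_\beta(S)\le\frac{\gamma(\beta)}2-\frac{(q-\sqrt\beta)^2}{6q}+\frac7{48}\gamma(q)\le\frac{\gamma(\beta)}2+\frac{14}{75}\gamma(\sqrt\beta)<0.1846<\beta.$$

(iii) $q<3\beta$, and some item $j$ is larger than $1/3$. The set $S'=S\setminus\{j\}$ has size at most $s(S)/3\le1/6$, so the level of $j$ is $q$. Lemma 7 gives

$$\Phi_\beta(S)\le\tfrac12g(\beta,q)+\Phi_q(S').$$

If $q\ge1/4$, then by Lemma 8 and (3) this is at most $G_2(\beta)=\beta$. If $q<1/4$, then $g(\beta,q)\le g(\beta,1/4)<0.196$, because $g(\beta,\cdot)$ increases on $(0,\sqrt\beta]$. Also $w(S')\le7/36$ by (5). So Lemma 6(a) gives $\Phi_\beta(S)<0.098+\frac7{36}\gamma(\beta)<0.17<\beta$. $\square$

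**Lemma 10.** *If $s(S)\le1$ and all levels lie in $[\beta,1]$, then $\Phi_0(S)\le1$.*

*Proof.* Note that $g(0,p)=1-p$. If no item is larger than $1/2$, then $\mathrm{ex}(S)\le1/2$. Lemma 6(b) with $t=1$, $x=0$, $q=\beta$ and $\lambda=0$ then gives $\Phi_0(S)\le1-\beta+\gamma(\beta)/2<1$.

Otherwise, let $p$ be the level of the item larger than $1/2$, and let $S'$ be the set of the other items. By Lemma 4(a), $w(S')\le25/36$. Let $u$ be the total weight of the items of level less than $p$. For $\tau<p$ we cover these items one by one. This contributes at most

$$\sum_{i:\,p_i<p}w_ip_i\Big(\frac1{p_i}-\frac1p\Big)\le u\Big(1-\frac\beta p\Big)$$

to the integral. For $\tau\ge p$ we use Lemma 7 with $t=1$. Hence

$$\Phi_0(S)\le1-p+u(1-\beta/p)+\Phi_p(S').$$

If $u\le\beta$, then $u(1-\beta/p)\le p-\beta$. Also $\Phi_p(S')\le\Phi_\beta(S')\le\beta$ by Lemma 9. So $\Phi_0(S)\le1$.

If $\beta<u\le25/36$, then Lemma 6(a) gives

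$$\Phi_0(S)\le1-p+u(1-\beta/p)+(25/36-u)\,\gamma(\beta).$$

The right side is affine in $u$, so it suffices to check the two endpoints. At $u=\beta$ it is at most $1-\beta+(25/36-\beta)\gamma(\beta)<1-\beta+0.166<1$. At $u=25/36$ it equals

$$1+u-p-\frac{u\beta}p\le1+u-2\sqrt{u\beta}<1+\frac{25}{36}-\frac53\cdot0.43<1.\qquad\square$$

### 2.3 Analysis

The rejection cost is bounded by a standard property of submodular functions, whose short proof we include.

**Lemma 11.** $\int_0^1\pi(L\setminus A_\theta)\,d\theta\le\sum_R\pi(R)\zeta_R$.

*Proof.* Number the items so that $y_1\le\dots\le y_n$, and let $u_i=\pi(\{1,\dots,i\})-\pi(\{1,\dots,i-1\})\ge0$. By submodularity, $u(R)\le\pi(R)$ for every $R$. Since $\pi(L\setminus A_\theta)=\sum_{y_i<\theta}u_i$, the integral equals

$$\sum_iu_i(1-y_i)\le\sum_iu_i\sum_{R\ni i}\zeta_R\le\sum_R\pi(R)\zeta_R.\qquad\square$$

**Theorem 1.** *Our algorithm runs in deterministic polynomial time, and its cost is at most $\rho\cdot OPT+O(\log^2(OPT+2))$.*

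*Proof.* For $\theta\in[\beta,1]$ and a set $C$ with $s(C)\le1$, let $d^{C,\theta}$ be the vector with entry $1/y_i$ for $i\in C\cap A_\theta$, and $0$ elsewhere. The vector $\sum_C\xi_Cd^{C,\theta}$ is at least $1$ on $A_\theta$. Therefore

$$LP(A_\theta)\le\sum_C\xi_C\,LP(d^{C,\theta}).$$

Give each item of $C\cap A_\beta$ the level $p_i=\beta/y_i\in[\beta,1]$. For $\tau=\beta/\theta$ we have $d^{C,\theta}=d^\tau/\beta$. This substitution and Lemma 10 give

$$\int_\beta^1LP(d^{C,\theta})\,d\theta=\Phi_0(C\cap A_\beta)\le1.\tag{7}$$

Together with Lemma 11,

$$\int_\beta^1\big(LP(A_\theta)+\pi(L\setminus A_\theta)\big)\,d\theta\le\sum_C\xi_C+\sum_R\pi(R)\zeta_R\le OPT+1.$$

The interval has length $1/\rho$. So some $\theta$ satisfies $LP(A_\theta)+\pi(L\setminus A_\theta)\le\rho(OPT+1)$, and Lemma 1 gives the stated cost. The algorithm solves (1) once and calls Lemma 1 at most $n+1$ times. $\square$

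If Lemma 1 is replaced by the randomized rounding of [12], the additive term becomes $O(\log(OPT+2))$.

## 3 A matching lower bound

We construct a penalty under which one randomly chosen set is cheap to reject, and we show that queries do not reveal this set.

### 3.1 Hiding the rejected list

Let the items be divided into classes $E_1,\dots,E_K$, and put $U_j=E_1\cup\dots\cup E_j$. Fix numbers $1\ge y_1\ge\dots\ge y_K>0$, prices $\mu_1,\dots,\mu_K\ge0$, a number $\epsilon>0$ and a positive integer $\alpha$. For a set $B$ of items, define

$$\pi_B(R)=\sum_{j=1}^K\frac{\mu_j}\alpha\min\big\{\alpha,\ |R\cap U_j|,\ |(R\cap U_j)\setminus B|+(1-y_j+\epsilon)\alpha\big\}.$$

Each summand has the form used in [24]. The $j$th minimum is the truncation at $\alpha$ of the monotone submodular function

$$|(R\cap U_j)\setminus B|+\min\{|R\cap U_j\cap B|,\ (1-y_j+\epsilon)\alpha\}.$$

So $\pi_B$ is monotone and submodular. Moreover,

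$$\pi_B(B)\le\sum_j\mu_j(1-y_j+\epsilon),\qquad\pi_\emptyset(R)=\sum_j\frac{\mu_j}\alpha\min\{\alpha,|R\cap U_j|\}.\tag{8}$$

Fix an order of the items, and let $R_j$ consist of the first $\min\{\alpha,|R\cap U_j|\}$ items of $R\cap U_j$.

**Lemma 12.** *(a) If $\pi_B(R)\ne\pi_\emptyset(R)$, then $|R_j\cap B|>(1-y_j+\epsilon)\alpha$ for some $j$.*

*(b) Let $B$ contain each item of $E_j$ independently with probability $1-y_j$, for every $j$. An algorithm that makes at most $Q$ queries to $\pi_B$ outputs a set $R$ with $\pi_B(R)\ne\pi_\emptyset(R)$ with probability at most $(Q+1)Ke^{-2\epsilon^2\alpha}$.*

*Proof.* (a) If $|R_j\cap B|\le(1-y_j+\epsilon)\alpha$, then the third entry of the $j$th minimum is at least $|R_j\setminus B|+|R_j\cap B|=|R_j|$. So it does not affect that minimum.

(b) For fixed $R$, the number $|R_j\cap B|$ is a sum of at most $\alpha$ independent indicators, and its mean is at most $(1-y_j)\alpha$. By (a) and Hoeffding's inequality, $\Pr[\pi_B(R)\ne\pi_\emptyset(R)]\le Ke^{-2\epsilon^2\alpha}$.

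Fix the random bits of the algorithm and run it on $\pi_\emptyset$. Its queries and its output are at most $Q+1$ sets, none of which depends on $B$. If $\pi_B$ agrees with $\pi_\emptyset$ on all of them, then the run on $\pi_B$ is identical. A union bound finishes the proof. $\square$

### 3.2 The hard lists

Fix a small rational $\epsilon>0$. Since $G_2(\beta)=\beta$, there are numbers $0=p_0<\beta=p_1\le\dots\le p_K\le1$ with $\sum_{j=1}^Kg(p_{j-1},p_j)/t_j>1-\epsilon$. Put

$$y_j=\frac\beta{p_j},\qquad a_1=1,\qquad a_j=\frac1{t_j}\Big(\frac1{y_j}-\frac1{y_{j-1}}\Big)\ \ (j\ge2),\qquad c=\sum_{j=1}^Ka_j\ge1.$$

Then $a_j(y_j-\beta)=g(p_{j-1},p_j)/t_j$, so

$$\sum_{j=1}^Ka_j(y_j-\beta)>1-\epsilon.\tag{9}$$

By continuity we may perturb $y_2,\dots,y_K$ to dyadic rationals, updating $a_j$ and $c$, so that (9) and $1=y_1\ge\dots\ge y_K>0$ still hold.

Let $N$ be a large integer such that $\alpha=\epsilon N$ and all $N/y_j$ are integers. Class $E_j$ consists of $N/y_j$ items of size

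$$\frac1{t_j+1}+\frac1{Kt_{K+1}},$$

and its price is $\mu_j=Na_j$.

**Lemma 13.** *(a) A set with at most $M$ items from each class can be packed into $M$ bins.*

*(b) Packing all but at most $\alpha$ items of $U_k$ requires at least $N(a_1+\dots+a_k)-\alpha$ bins.*

*Proof.* We have $1/(t_j+1)=1/t_j-1/t_{j+1}$. So the $K$ sizes sum to $1$, which proves (a).

For (b), give value $1/(t_j+1)$ to the items of $E_j$ for $j<k$, and value $1/t_k$ to the items of $E_k$. By the same identity, the total value of $U_k$ is $N(a_1+\dots+a_k)$. No item has value above $1$. So it suffices to show that no bin has value above $1$.

Let a bin contain $n_j$ items of $E_j$. Then $\sum_{j\le k}n_j/(t_j+1)<1$. Each $t_j+1$ with $j<k$ divides $t_k$. Hence $\sum_{j<k}n_j/(t_j+1)=1-m/t_k$ for an integer $1\le m\le t_k$. It follows that $n_k<m(t_k+1)/t_k\le m+1$. Thus $n_k\le m$, and the value of the bin is at most $1$. $\square$

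**Lemma 14.** *(a) Under the penalty $\pi_\emptyset$, every solution costs at least $(1-\epsilon)cN$.*

*(b) Suppose that $B\cap E_1=\emptyset$ and $|E_j\setminus B|\le(1+\epsilon)N$ for all $j$. Then under $\pi_B$,*

$$(1-\epsilon)N\le OPT\le(1-\beta+3\epsilon)cN.$$

*Proof.* (a) Let $R$ be the rejected set. Let $k$ be the largest index with $|R\cap U_k|<\alpha$, or $0$ if there is none. By (8), the penalty is at least $N\sum_{j>k}a_j$. By Lemma 13(b), at least $N\sum_{j\le k}a_j-\epsilon N$ bins are used. The total is at least $(c-\epsilon)N\ge(1-\epsilon)cN$.

(b) A solution that rejects at least $\alpha$ items of $E_1$ pays at least $\mu_1=N$. Any other solution uses at least $N-\alpha$ bins. This gives the lower bound. For the upper bound, reject $B$. By Lemma 13(a), (8) and (9), the cost divided by $N$ is at most

$$1+\epsilon+(1+\epsilon)c-\sum_ja_jy_j\le(1-\beta+\epsilon)c+2\epsilon\le(1-\beta+3\epsilon)c.\qquad\square$$

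**Theorem 2.** *For every $\delta>0$ there is $\kappa>0$ with the following property. For every randomized algorithm that makes at most $2^{\kappa n}$ value queries, there are arbitrarily long lists with a monotone submodular penalty and $OPT=\Omega(n)$ on which its cost is at least $(\rho-\delta)OPT$ with probability $1-o(1)$. The number of distinct item sizes depends only on $\delta$.*

*Proof.* Choose $\epsilon$ so that $(1-\epsilon)/(1-\beta+3\epsilon)\ge\rho-\delta$, and draw $B$ as in Lemma 12(b). With probability $1-o(1)$, the set $B$ satisfies the hypothesis of Lemma 14(b).

Both $n$ and $\alpha$ are proportional to $N$. So for small $\kappa$, Lemma 12(b) shows that with probability $1-o(1)$ the algorithm rejects a set $R$ with $\pi_B(R)=\pi_\emptyset(R)$. Its cost is then at least $(1-\epsilon)cN$ by Lemma 14(a). By averaging, we can fix a set $B$ that satisfies the hypothesis of Lemma 14(b) and for which this event has probability $1-o(1)$. $\square$

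### 3.3 Penalties given by a circuit

Following [3], we now let a codeword determine $B$. We need the following codes.

**Lemma 15.** [11] *For every fixed $\eta>0$ there are polynomial time computable codes $\mathrm{Enc}:\{0,1\}^\ell\to\{\pm1\}^m$, with $\ell\le m\le\mathrm{poly}(\ell)$, with the following property. Given $v\in\{\pm1\}^m$, one can list in polynomial time all $\sigma$ with $\langle v,\mathrm{Enc}(\sigma)\rangle\ge\eta m$.*

**Theorem 3.** *Suppose that $\pi$ is given by a Boolean circuit that is promised to compute a monotone submodular function. Unless NP = RP, no polynomial time algorithm has asymptotic ratio less than $\rho$.*

*Proof.* Suppose that there is such an algorithm. Choose $\epsilon$ so that $(1-\epsilon)/(1-\beta+3\epsilon)$ exceeds its ratio, and use the lists of Section 3.2. Fix positive integers $b$ and $M$ such that all $2^by_j$, all $M/y_j$ and $\epsilon M$ are integers. Put $M'=\sum_jM/y_j$ and $\eta=\epsilon^2/(2^bM')$, and take the code of Lemma 15.

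Let $D=\{1,\dots,2m\}^b$ and $N=M|D|$. Identify $E_j$ with $M/y_j$ copies of $D$, and fix a set $T_j\subseteq\{\pm1\}^b$ of cardinality $(1-y_j)2^b$. For $\sigma\in\{0,1\}^\ell$, put

$$\omega=(\mathrm{Enc}(\sigma),-\mathrm{Enc}(\sigma))\in\{\pm1\}^{2m}.$$

Let $B_\sigma$ contain an item $i=(i_1,\dots,i_b)$ of $E_j$ exactly when $(\omega_{i_1},\dots,\omega_{i_b})\in T_j$. The entries of $\omega$ sum to zero, so $|E_j\setminus B_\sigma|=N$ for all $j$. Thus Lemma 14(b) applies to $B_\sigma$.

We claim that from $R$ one can compute in polynomial time a list $\Lambda(R)$ that contains every $\sigma$ with $\pi_{B_\sigma}(R)\ne\pi_\emptyset(R)$. Consider such a $\sigma$, and write $y(i)=y_h$ for $i\in E_h$. By Lemma 12(a), some $j$ satisfies

$$\sum_{i\in R_j}\big(\mathbf 1[i\in B_\sigma]-(1-y(i))\big)>\epsilon\alpha\ge\epsilon^2|D|.$$

On each of the $M'$ copies of $D$, the summand is a fixed function of $(\omega_{i_1},\dots,\omega_{i_b})$ with mean zero and absolute value at most $1$. Expand this function in the Fourier basis of $\{\pm1\}^b$. We find a copy $D'$ and a nonempty $I\subseteq\{1,\dots,b\}$ with

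$$\Big|\sum_{i\in R_j\cap D'}\ \prod_{k\in I}\omega_{i_k}\Big|\ge\eta|D|.$$

Pick $k\in I$ and partition $D'$ into lines in direction $k$. The other factors are constant on each line. So some line $X$ satisfies $|\sum_{i\in R_j\cap X}\omega_{i_k}|\ge2\eta m$.

Let $v\in\{\pm1\}^{2m}$ be $+1$ on $R_j\cap X$ and $-1$ on the rest of $X$. As $\omega$ sums to zero, $|\langle v,\omega\rangle|\ge4\eta m$. So one half of $v$, or its negative, has inner product at least $2\eta m$ with $\mathrm{Enc}(\sigma)$. Decoding these four words for every $j$ and every line proves the claim.

Now let $\varphi$ be a formula in $\ell$ variables with at most one satisfying assignment. By padding, we may assume that $\ell$ is large. Build a circuit that on input $R$ computes $\Lambda(R)$. If $\Lambda(R)$ contains a satisfying assignment $\sigma$, the circuit returns $\pi_{B_\sigma}(R)$. Otherwise it returns $\pi_\emptyset(R)$. By the claim, the circuit computes $\pi_{B_\sigma}$ if $\sigma$ satisfies $\varphi$, and it computes $\pi_\emptyset$ if $\varphi$ is unsatisfiable.

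In the first case, Lemma 14(b) shows that the algorithm returns a solution of cost less than $(1-\epsilon)cN$. By Lemma 14(a), its rejected set $R$ has $\pi_{B_\sigma}(R)\ne\pi_\emptyset(R)$, so $\sigma\in\Lambda(R)$. We can therefore decide in polynomial time whether $\varphi$ is satisfiable. By the theorem of Valiant and Vazirani [25], this implies NP = RP. $\square$

## 4 Variable-sized bin packing and scheduling with submodular rejection

In the variable-sized problem, the input also contains a finite set of bin sizes, the largest of which is $1$. Any number of bins of each size may be used, and a bin costs its size. Theorems 2 and 3 apply, since unit bins are a special case. The upper bound carries over because (7) concerns one bin at a time.

**Theorem 4.** *For every $\epsilon>0$, variable-sized bin packing with submodular rejection has a deterministic polynomial time algorithm of cost at most $(\rho+\epsilon)OPT+O_\epsilon(1)$.*

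*Proof.* Let $\epsilon\le1/2$. Discard the bin sizes below $\epsilon$. From each interval $((1+\epsilon)^{-j-1},(1+\epsilon)^{-j}]$, keep only the largest available size. This leaves $O_\epsilon(1)$ sizes. The new optimum $OPT'$ is at most $(1+2\epsilon)OPT+1$, because bins smaller than $\epsilon$ can be merged greedily into unit bins.

In (1), use a variable $\xi_{C,b}$ of cost $b$ for each remaining size $b$ and each set $C$ with $s(C)\le b$. Solve the program and define $y_i$ and $A_\theta$ as before. Let $LP_b$ count bins of size $b$, and put $d^b=\sum_C\xi_{C,b}\,d^{C,\theta}$. After scaling all sizes by $1/b$, inequality (7) holds for $LP_b$. Hence some $\theta$ satisfies

$$\sum_bb\cdot LP_b(d^b)+\pi(L\setminus A_\theta)\le\rho(OPT'+1).$$

Decrease the entries of the vectors $d^b$ until $\sum_bd^b_i=1$ for every $i\in A_\theta$.

We assign items to bin sizes by the slot rounding of Shmoys and Tardos [23]. For each $b$, sort the items by nonincreasing size and cut the mass $d^b$ into consecutive slots of mass $1$; the last slot may be lighter. This is a fractional matching of $A_\theta$ into the slots, so its support contains an integral matching of $A_\theta$. Let $A^b$ be the set of items matched to slots of size $b$.

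The item matched to any slot but the first is no larger than the items of the preceding slot, whose mass is $1$. So it can replace that mass in a fractional packing. Hence $LP_b(A^b)\le LP_b(d^b)+1$.

Pack each $A^b$ by Lemma 1. The total cost is at most $\rho\cdot OPT'+O_\epsilon(\log^2(OPT+2))$. Trying all sets $A_\theta$ and rescaling $\epsilon$ proves the theorem. $\square$

Finally, we consider the scheduling problems of Bartal et al. [1] and of Hoogeveen, Skutella and Woeginger [13]. The objective is the makespan of the accepted jobs plus a monotone submodular penalty for the rejected jobs. The number of machines is part of the input. The upper bounds below come from known algorithms, and our contribution is the lower bounds.

**Theorem 5.** *In the value oracle model, the best polynomial time approximation ratio is (i) $2$ for nonpreemptive scheduling on identical machines, and (ii) $e/(e-1)$ for preemptive scheduling on unrelated machines. In both cases, every smaller constant ratio requires $2^{\Omega(n)}$ queries.*

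*Proof.* (i) Liu and Li [20] give ratio $2-1/m$ for $m$ identical machines. For the lower bound, take $n$ unit jobs, $\alpha=\epsilon n$, and $n-\alpha$ machines. Use Lemma 12 with $K=1$, $y_1=1-2\epsilon$ and $\mu_1=2$.

Under $\pi_\emptyset$ every solution costs at least $2$. Either it rejects at least $\alpha$ jobs, or it puts two jobs on one machine. On the other hand, $|B|\ge\alpha$ with probability $1-o(1)$. Rejecting $B$ then gives cost at most $1+6\epsilon$ under $\pi_B$, by (8). Lemma 12(b) completes the argument.

(ii) For the upper bound we use the rounding of [13]. Let $\xi_{hi}$ be the fraction of job $i$ assigned to machine $h$. Minimize $T+\sum_R\pi(R)\zeta_R$ subject to $\sum_h\xi_{hi}+\sum_{R\ni i}\zeta_R\ge1$ for each job, and subject to the total processing time of each machine and of each job being at most $T$. This program can be solved exactly, by separating its dual with submodular minimization.

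Put $y_i=\min\{1,\sum_h\xi_{hi}\}$. Lawler and Labetoulle [16] show that a fractional assignment with all machine and job times at most $T'$ yields a preemptive schedule of length $T'$. So $A_\theta$ can be scheduled within $T/\theta$. Integrating over $\theta\in[1/e,1]$ and using Lemma 11 gives ratio $e/(e-1)$.

For the lower bound, let $y_j=(1+1/K)^{1-j}$, $a_1=1$, and $a_j=1/y_j-1/y_{j-1}$ for $2\le j\le K$. Class $E_j$ has price $Na_j$ and consists of $N/y_j$ unit jobs that can run only on machine $j$. Both parts of Lemma 13 then hold with makespan in place of the number of bins. Furthermore,

$$\sum_ja_j\Big(y_j-\frac1e\Big)=1+\frac{K-1}{K+1}-\frac1{e\,y_K}\ge\frac{K-1}{K+1}.$$

So for large $K$, inequality (9) holds with $1/e$ in place of $\beta$. The proofs of Lemma 14 and Theorem 2 use only these facts, and they give the lower bound $(1-\epsilon)/(1-1/e+3\epsilon)$. $\square$

## 5 Concluding remarks

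Additive rejection costs leave the asymptotic approximability of bin packing unchanged. Submodular rejection costs raise the threshold to exactly $\rho=1.2269\ldots$, both for unit bins and for variable-sized bins. Our lower bounds use penalties given by an oracle or by a circuit. We leave open whether $\rho$ is also the threshold for explicitly listed coverage functions, where each rejected item requires a given set of shared resources.
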